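# The Cost of Strategic Uncertainty in Ridesharing Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridesharing drivers sometimes log off together and return once the price has surged. Yu, Ma and Wierman showed that this can be an equilibrium, alongside an efficient steady state in which everyone stays online. We show that in dense markets the efficient state is not robust to arbitrarily small amounts of private information.

In their fluid model, with riders who dislike waiting, we let brief, correlated, privately observed outages keep an arbitrarily small share of drivers offline. However the platform then sets the region's trip price over time, every bounded Nash equilibrium loses welfare at rate $\Omega(\lambda/\log\lambda)$, where $\lambda$ is the market size. Without outages the optimal loss is $\Theta(\lambda^{2/3})$ under the usual square-root law for pick-up times. We find the best attainable loss under the worst small perturbation, including its leading constant.

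For exponentially distributed outages, surge rules that target the efficient number of online drivers leave a constant share of the waiting drivers offline in every such equilibrium, with any fixed price floor below the market-clearing price. An $\Omega(\lambda/\log\lambda)$ bound also holds with finitely many drivers, for rate-limited prices, occasional readings of the online count, and symmetric public equilibria.

## 1 Introduction

Ridesharing platforms rely on economies of density. When more drivers are online, the nearest one is closer, so a large market can keep both pick-ups and driver idle times short (Castillo et al., 2017; Besbes et al., 2022).

The same force ties the drivers' decisions together. A driver who stays online while the others log off is sent on long, unpaid pick-ups. Yu, Ma and Wierman (2022), henceforth YMW, used this to explain the mass log-offs reported at airports. They proved that logging off until the price rises can be a Nash equilibrium. They also showed that, under regular demand, the resulting price cycles hurt drivers in dense markets, and they designed price floors that exclude cycles generated by threshold strategies.

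In that analysis, staying online at the socially optimal steady state is also an equilibrium. Log-offs therefore look like a coordination failure that better-organized drivers, or a better pricing policy, could avoid. YMW leave open what happens under incomplete information. We take up that problem through three questions:

1. *Does the efficient steady state survive when drivers are slightly unsure who else is online?*
2. *If not, how much welfare can the best pricing policy recover?*
3. *Can log-offs be forced by the pricing rule, and do price floors prevent them?*

### 1.1 Contributions

**The Model.** We keep the non-atomic market of YMW, with a positive waiting cost for riders. Drivers arrive at rate $\lambda$, and a pick-up takes time $\tau n^{-\alpha}$ when $n$ drivers are online. We add short-lived private signals. A driver with a negative signal is unavailable, and signals have no other effect on payoffs.

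In an *outage perturbation*, a signal is a common state with decreasing density, minus nonnegative private noise. Negative signals can be arbitrarily rare. Drivers are forward-looking, and their strategies need not be monotone or identical. The platform may set one trip price for the region in any way, without a limit on its rate of change. We consider all Nash equilibria with bounded prices, queues and continuation payoffs.

**Main Results.** We first determine, apart from a boundary case, which steady states survive all small perturbations (Theorem 3.2). A driver's time from arrival to pick-up must exceed an explicit threshold, which decays only like $1/\ln n$. The socially optimal steady state fails this test in every sufficiently dense market.

Our main result is that dynamic pricing cannot repair the damage (Theorem 4.1). Let $c_d$ and $c_r$ be the time costs of drivers and riders, and let $s_0$ be the rider surplus per trip in the frictionless market. The optimal loss per trip without private information is $\Theta(\lambda^{-\alpha/(1+\alpha)})$. Under any outage perturbation, every equilibrium of every policy loses at least $3/4-o(1)$ times

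$$\frac{c_d\,s_0}{\alpha\,c_r\ln\lambda}$$

per trip. The factor $3/4$ becomes $1$ if $c_r\ge c_d$ or the outages are exponential. Conversely, under every sufficiently small perturbation, some constant price has an equilibrium whose loss is at most $1+o(1)$ times this amount.

We then turn to surge pricing under exponential outages (Theorem 5.1). A rule that steers the online count toward the efficient level leaves a constant share of drivers offline in *every* equilibrium. With equal rates of price increase and decrease, and a floor at the demand-doubling price suggested by YMW, this share is at least $1/4-o(1)$.

Finally, we prove a lower bound of the same order for a stochastic market with finitely many drivers (Theorem 6.1). That result assumes rate-limited prices, occasional readings of the online count, and symmetric public strategies.

### 1.2 Related Work

Besides YMW, Tripathy et al. (2023) and Bai et al. (2023) study drivers who coordinate to trigger surges. These papers ask when log-offs can be sustained and how to deter them. Ma et al. (2022) and Cashore et al. (2022) design prices with efficient equilibria in networks where pick-up times do not depend on driver density. Ghili and Kumar (2021) show that economies of density distort where drivers locate. We know of no earlier lower bound on the welfare cost of drivers' strategic uncertainty that covers all dynamic prices and all equilibria.

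Our notion of robustness follows Kajii and Morris (1997), and the contagion behind it goes back to Rubinstein (1989) and Carlsson and van Damme (1993). Our threshold is the Laplacian criterion of global games (Morris and Shin, 2003; see Frankel, 2024, for participation games). Steiner (2008) obtains cycles as the unique outcome of a different dynamic global game.

The usual contagion arguments need strategic complementarity (e.g., Oyama and Takahashi, 2020). That property fails here, because online drivers also compete for riders. Goldstein and Pauzner (2005) handle a similar payoff shape under uniform distributions, while Karp et al. (2007) show that congestion can produce non-monotone equilibria.

We use a potential function instead. The construction of good equilibria adapts Ui (2001). The analysis of exponential outages uses the Hamiltonian method of Hofbauer and Sorger (1999) for perfect foresight dynamics, whose link to incomplete information is due to Takahashi (2008). Lemma 3.1 is a counterpart of their argument for general distributions.

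## 2 Model & Preliminaries

Drivers arrive at rate $\lambda$ and riders at rate $\lambda_r=\beta\lambda$, where $\beta>1$. A driver stays until she is dispatched. She receives the price $p\ge0$ in force at that moment and bears a cost $c_d>0$ per unit of time until the pick-up. With $n$ drivers online, the pick-up takes time $\eta(n)=\tau n^{-\alpha}$, where $0<\alpha<1$.

A rider with value $V$ requests a trip if $V\ge p+c_r\eta(n)$ and leaves otherwise. We assume $c_r>0$ and write $c=c_r+c_d$. The value $V$ has finite moments of all orders. Its survival function $\bar F$ is continuous and strictly decreasing on its support, an interval starting at $0$.

The trip rate and the dispatch rate of one online driver are

$$q(p,n)=\lambda_r\bar F\big(p+c_r\eta(n)\big),\qquad \rho(p,n)=q(p,n)/n .$$

The functions $q$, $q\eta$, $\rho$ and $\rho\eta$ are bounded, and they extend continuously by zero to $n=0$.

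Let $p_0=\bar F^{-1}(1/\beta)$ be the frictionless market-clearing price, and let $s_0=\mathbb E[V-p_0\mid V\ge p_0]$. Frictionless welfare accrues at rate $w_0=\lambda(p_0+s_0)$.

A *steady state* is a pair $(p,N)$ with $q(p,N)=\lambda$ and all $N$ waiting drivers online. It falls short of $w_0$ by $c_dN+c\lambda\eta(N)$. The *socially optimal steady state* (SOSS) minimizes this loss, at

$$n^*=(\alpha\tau\lambda c/c_d)^{1/(1+\alpha)} .$$

Asymptotic notation refers to $\lambda\to\infty$ with $\beta,\bar F,\tau,\alpha,c_r,c_d$ fixed.

### 2.1 Private Signals

**Definition 2.1.** A *perturbation* is a joint law of a state $\omega$ and a real signal $x$ that has a density given $\omega$. A driver with $x<0$ must be offline. The *size* of the perturbation is $\varepsilon=\Pr[x<0]$.

It is an *outage perturbation* if $x=\omega-\xi$, where:

- $\omega$ and $\xi$ are independent and nonnegative;
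- $\omega$ has a $C^1$ density $\phi$ on $[0,\infty)$, with $\phi'<0$ on $(0,\infty)$;
- $\xi$ has a density $\chi$ of bounded variation on $\mathbb R$.

The outage is *exponential* if $\xi\sim\mathrm{Exp}(1)$ and $\omega\sim\mathrm{Exp}(\delta)$ for a rate $\delta\in(0,1]$.

One can think of $\omega$ as the quality of local network coverage and of $x$ as one driver's connection. Scaling down $\xi$ makes the size arbitrarily small. An exponential outage has size $\delta/(1+\delta)$.

Shocks are local and short-lived. The region consists of many small zones with the same densities of riders and waiting drivers. At each instant every zone has a fresh state, and its drivers receive conditionally independent signals. They also see a common, independent uniform variable $z$, which they may use to coordinate. Region-wide quantities are averages over zones, and so are deterministic. The next subsection is the formal version of this description. Section 6 does without the averaging.

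### 2.2 System Dynamics and Equilibrium

Let $N(t)>0$ be the number of waiting drivers. A strategy specifies a probability $a_t(x,z)$ of being online, which is zero for $x<0$. The online share in a zone is $m=\mathbb E[a_t(x,z)\mid\omega,z]$, and the zone operates as the market above with $n=N(t)m$. Define

$$Q=\mathbb E[q(p,n)],\qquad Y=\mathbb E[q(p,n)\eta(n)],\qquad \bar n=\mathbb E[n].$$

These are the trip rate, the rate at which pick-up time is incurred, and the online count. The queue evolves by $\dot N=\lambda-Q$.

A *pricing policy* is any rule that sets one price $p(t)\ge0$ for the region from the history of region-wide quantities. A single driver affects none of them. If she follows a strategy $b$ from time $t$, her payoff is

$$\int_t^\infty \exp\Big(-\int_t^s\mathbb E[b_r\rho]\,dr\Big)\Big(\mathbb E\big[b_s\rho\,(p-c_d\eta)\big]-c_d\Big)\,ds .$$

Let $u(t)$ be the supremum of this payoff over $b$.

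**Definition 2.2.** An *equilibrium* is a path $(p,N,a)$, consistent with the policy and the dynamics, such that $a$ attains $u(t)$ for every $t$ and $p,N,u$ are bounded. It is *stationary* if $(p,N,a)$ does not depend on $t$.

Write $g=p-u$ for the *margin* of the price over the value of waiting. By dynamic programming, for almost every $t$,

$$\dot u=c_d-R,\qquad R:=\max_b\mathbb E\big[b\rho\,(g-c_d\eta)\big]=\frac{gQ-c_dY}{N}\ \ge 0, \tag{1}$$

and $a_t$ attains the maximum. Conversely, a bounded solution of (1) in which $a_t$ attains the maximum gives an equilibrium. The maximizers form a convex set, so equilibria in which drivers use different strategies are covered by taking $a$ to be their average.

Let $\langle\cdot\rangle$ denote the time average over $[0,T]$. Since $N$ and $u$ are bounded,

$$\langle Q\rangle\to\lambda\quad\text{and}\quad\langle R\rangle\to c_d\qquad\text{as }T\to\infty. \tag{2}$$

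Welfare accrues at rate $w=\lambda_r\mathbb E[V\mathbf 1\{V\ge p+c_r\eta(n)\}]-cY-c_dN$. The *loss* of an equilibrium is $L=\liminf_{T\to\infty}\langle w_0-w\rangle$.

## 3 Robust Steady States

Without signals, every steady state is an equilibrium at its constant price. We call a steady state $(p,N)$ *robust* if, along every sequence of perturbations with size tending to zero, there are eventually stationary equilibria whose price, queue and online share $\bar n/N$ tend to $(p,N,1)$.

We start with a single instant. Fix $(p,N,g)$, and set

$$f(m)=\rho(p,Nm)\big(g-c_d\eta(Nm)\big),\qquad \Psi(m)=\int_0^m f .$$

Thus $f(m)$ is the gain from being online when a share $m$ of the drivers is online, and $\Psi$ is its potential.

For a function $a:\mathbb R\to[0,1]$ that vanishes on $x<0$, let $m_a(\omega)=\mathbb E[a(x)\mid\omega]$. We call $a$ a *stage equilibrium* if

$$\mathbb E\big[(m_b-m_a)f(m_a)\big]\le0\quad\text{for every such function }b. \tag{3}$$

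A strategy $a_t$ attains the maximum in (1) exactly when $a_t(\cdot,z)$ is a stage equilibrium for almost every $z$.

The function $f$ is not monotone, so we cannot use iterated dominance. The next lemma uses one deviation instead: behaving as if one's signal were slightly lower.

**Lemma 3.1.** *Under an outage perturbation, for any continuous $f$, every solution $a$ of (3) satisfies*

$$\int_0^\infty\Psi(m_a(\omega))\,|\phi'(\omega)|\,d\omega\ \ge\ 0 .$$

*Proof.* Extend $m=m_a$ to $\mathbb R$ by $m(\omega)=\int a(x)\chi(\omega-x)\,dx$. It vanishes for $\omega\le0$, and it is Lipschitz because $\chi$ has bounded variation.

For $s>0$, the strategy $b(x)=a(x-s)$ is feasible, and $m_b(\omega)=m(\omega-s)$. By (3),

$$\int_0^\infty\phi(\omega)\,\frac{m(\omega)-m(\omega-s)}{s}\,f(m(\omega))\,d\omega\ge0 .$$

Letting $s\to0$, dominated convergence gives $\int_0^\infty\phi\cdot(\Psi\circ m)'\ge0$. Now integrate by parts. The boundary terms vanish because $\Psi(m(0))=0$, $\Psi$ is bounded, and $\phi(\infty)=0$. ∎

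To apply the lemma, define for $q(p,N)>0$

$$\theta(p,N)=\frac{\int_0^N\rho(p,n)\eta(n)\,dn}{\int_0^N\rho(p,n)\,dn}=\frac{\int_{\eta(N)}^\infty\bar F(p+c_ry)\,dy}{\int_{\eta(N)}^\infty\bar F(p+c_ry)\,dy/y}.$$

This is the pick-up time that a dispatched driver expects if she regards the online count as uniform on $[0,N]$. It is continuous, independent of $\lambda$, nonincreasing in $N$, and larger than $\eta(N)$. We have $\Psi(m)=0$ when $q(p,Nm)=0$, and otherwise

$$N\Psi(m)=\big(g-c_d\theta(p,Nm)\big)\int_0^{Nm}\rho(p,n)\,dn . \tag{4}$$

As $N\to\infty$, the numerator in the second formula for $\theta$ tends to $\mathbb E[(V-p)^+]/c_r$. The denominator is $(\bar F(p)+o(1))\,\alpha\ln N$. Hence

$$\theta(p,N)\ln N\ \to\ \frac{\mathbb E[V-p\mid V\ge p]}{\alpha c_r}, \tag{5}$$

uniformly on compact sets of prices with $\bar F(p)>0$.

The logarithm has a simple source. A driver is dispatched at a rate roughly proportional to $1/n$, so each of the roughly $\ln N$ orders of magnitude of $n$ carries the same weight. The lowest few involve long pick-ups, however large the market is.

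**Theorem 3.2.**

*(a) Under any outage perturbation and any pricing policy, every equilibrium has $g\ge c_d\theta(p,N)$ at almost every time with $Q>0$.*

*(b) A steady state $(p,N)$ with $p>0$ is robust if*

$$N/\lambda+\eta(N)>\theta(p,N), \tag{6}$$

*and it is not robust if the reverse strict inequality holds.*

*(c) The SOSS is not robust for any sufficiently large $\lambda$.*

The left side of (6) is a driver's expected time from arrival to pick-up. Drivers are willing to risk a long pick-up only when trips are hard to come by, so a robust steady state needs a long queue.

**Example 3.3.** Measure time in minutes and money in dollars. Let $V\sim\mathrm{Unif}[0,30]$, $\beta=4$, $c_r=1/2$, $c_d=1/3$, $\tau=15$ and $\alpha=1/2$. In a steady state with pick-up time $\eta$,

$$\theta=\frac{112.5}{(15+\eta)\ln(1+15/\eta)-15}.$$

Numerically, the SOSS ceases to be robust at about $\lambda=8.4$ trips per minute. The gap then widens with market size.

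| $\lambda$ | 10 | 100 | 1000 |
|---|---|---|---|
| Efficient queue $n^*$ | 33 | 152 | 706 |
| Queue at which (6) becomes an equality | 34 | 277 | 2219 |

*Proof of Theorem 3.2.* (a) If $Q>0$, then $q(p,N)>0$. Suppose that $g<c_d\theta(p,N)$. By (4) and the monotonicity of $\theta$, we have $\Psi\le0$, with strict inequality wherever $q(p,Nm)>0$. Lemma 3.1 then forces $q=0$ almost surely in every stage equilibrium. Averaging over $z$ gives $Q=0$, a contradiction.

(b) Sufficiency is proved in Appendix A. For the converse, suppose that stationary equilibria under a sequence of outage perturbations approach $(p,N,1)$. In each of them $Q=\lambda$ and $R=c_d$, so the margin is $c_d(N+Y)/\lambda$. Since $m\to1$ in probability, the margins converge to $c_d(N/\lambda+\eta(N))$. By (a) and continuity, this limit is at least $c_d\theta(p,N)$.

(c) At the SOSS, the left side of (6) is $O(\lambda^{-\alpha/(1+\alpha)})$. By (5), the right side is of order $1/\ln\lambda$. ∎

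## 4 The Welfare Loss under Arbitrary Pricing

Theorem 3.2 leaves room for non-stationary remedies. A falling price, for instance, makes drivers eager to accept trips even when the queue is short. We now show that such devices cannot change the order of the loss, or its worst-case leading constant. Let

$$n_\lambda=\frac{s_0}{\alpha c_r}\cdot\frac{\lambda}{\ln\lambda}.$$

**Theorem 4.1.**

*(a) Under any outage perturbation and any pricing policy, every equilibrium has*

$$L\ \ge\ (\kappa-o(1))\,c_dn_\lambda .$$

*Here $\kappa=1$ if $c_r\ge c_d$ or the outage is exponential, and $\kappa=3/4$ otherwise. The $o(1)$ term is uniform over perturbations, policies and equilibria.*

*(b) For each large $\lambda$ there is $\varepsilon(\lambda)>0$ with the following property. Under any perturbation of size at most $\varepsilon(\lambda)$, some constant price has a stationary equilibrium with $L\le(1+o(1))\,c_dn_\lambda$.*

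The bound in (a) does not weaken as outages become rarer. In dense markets, the best attainable welfare is therefore discontinuous at $\varepsilon=0$. For $\alpha=1/2$, the loss jumps from order $\lambda^{2/3}$ to order $\lambda/\ln\lambda$.

For exponential outages we need more information about stage equilibria. When $q(p,N)>0$, define

$$\hat\eta(p,N)=\frac{\int_0^Nq(p,n)\eta(n)\,dn}{\int_0^Nq(p,n)\,dn}.$$

Multiplying the weights by an increasing function lowers a weighted mean of the decreasing function $\eta$. Since $q=n\rho$ and $q$ is nondecreasing in $n$,

$$\hat\eta(p,N)<\theta(p,N),\qquad \hat\eta(p,N)\le\frac1N\int_0^N\eta=\frac{\eta(N)}{1-\alpha}. \tag{7}$$

**Lemma 4.2.** *Under an exponential outage, every equilibrium satisfies $Y\le Q\,\hat\eta(p,N)$ and $Q\le2\lambda_r\bar n/N$ at almost every time with $Q>0$.*

The proof is in Appendix B. It shows that once the state is high enough for trips to occur, all drivers with higher signals are online.

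*Proof of Theorem 4.1.* (a) We first decompose the loss. Let $e=p+c_r\eta(n)\in[0,\infty]$ be the riders' effective cost in a zone, and let

$$D(e)=\mathbb E_V\big[(V-p_0)^+-(V-p_0)\mathbf 1\{V\ge e\}\big].$$

This is the integral of $|V-p_0|$ over values between $e$ and $p_0$. It is nonnegative, and it is bounded away from zero outside any neighborhood of $p_0$. Direct substitution gives

$$w_0-w=p_0(\lambda-Q)+\mathcal L,\qquad \mathcal L:=\lambda_r\mathbb E[D(e)]+cY+c_dN .$$

By (2), $L=\liminf\langle\mathcal L\rangle$.

Along any sequence of markets and instants,

$$\mathcal L/\lambda\to0\quad\Longrightarrow\quad Q/\lambda\to1,\quad p\to p_0,\quad N\to\infty. \tag{8}$$

Indeed, $\mathbb E[D(e)]\to0$ gives $e\to p_0$ in probability, and so $Q/\lambda\to1$. Then $Y/\lambda_r=\mathbb E[\bar F(e)\eta(n)]\to0$ gives $\eta(n)\to0$ in probability. This yields the other two limits.

Set $\gamma=1$ if $c_r\ge c_d$ or the outage is exponential, and $\gamma=1/2$ otherwise. We claim that at almost every time,

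$$\mathcal L+\gamma^2n_\lambda R\ \ge\ (2\gamma-o(1))\,c_dn_\lambda . \tag{9}$$

Since $R\ge0$, this is immediate when $\mathcal L\ge2c_dn_\lambda$.

Otherwise (8) applies, and $N\le2n_\lambda$. By (5),

$$Q\,\theta(p,N)\ge(1-o(1))\,n_\lambda .$$

Let $\sigma=(1-Y/(Q\theta))^+\in[0,1]$, so that $Y\ge(1-\sigma)Q\theta$. Equation (1) and Theorem 3.2(a) give $R\ge c_d\sigma Q\theta/N$. By the AM–GM inequality,

$$
\begin{aligned}
\mathcal L+\gamma^2n_\lambda R&\ \ge\ cY+c_dN+\gamma^2c_d\,\frac{n_\lambda\sigma Q\theta}{N}\\
&\ \ge\ (1-o(1))\,n_\lambda\big[c(1-\sigma)+2\gamma c_d\sqrt\sigma\big].
\end{aligned}
$$

If $c\ge2\gamma c_d$, the bracket is at least $2\gamma c_d$, because $\sqrt\sigma\ge\sigma$. In the only remaining case the outage is exponential. There, Lemma 4.2, (7) and (5) give $Y/(Q\theta)=O(N^{-\alpha}\ln N)\to0$. Thus $\sigma\to1$, and (9) holds in this case too.

Now average (9) over time and use $\langle R\rangle\to c_d$. We obtain $L\ge(2\gamma-\gamma^2-o(1))\,c_dn_\lambda$, as required.

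(b) Take $N=(1+\zeta)n_\lambda$ and $p=p_0-c_r\eta(N)$. This is a steady state. By (5), it satisfies (6) if $\zeta=\zeta(\lambda)$ tends to zero slowly enough. Its loss is

$$c_dN+c\lambda\eta(N)=(1+o(1))\,c_dn_\lambda .$$

By Theorem 3.2(b), stationary equilibria approach it along every sequence of vanishing perturbations. Their losses converge to its loss, because $D$ and $q\eta$ are bounded and continuous. This gives the required $\varepsilon(\lambda)$. ∎

## 5 Log-Offs under Surge Pricing

The equilibrium in Theorem 4.1(b) keeps far more than $n^*$ drivers online. We next ask what happens when the platform treats such a count as excess supply.

Fix rates $\ell_+,\ell_->0$ and a floor $p_f\in[0,p_0)$. A *surge rule with target $\hat n$* is a policy whose price is Lipschitz and satisfies:

- $p\ge p_f$ and $-\ell_-\le\dot p\le\ell_+$;
- $\dot p=-\ell_-$ whenever $\bar n>\hat n$ and $p>p_f$.

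Let $\mu=\ell_-/(\ell_++\ell_-)$. In this section, shares and averages are taken over $[0,T]$ for sufficiently large $T$.

**Theorem 5.1.** *Let $\hat n=o(\lambda/\ln\lambda)$, for example $\hat n=n^*$. Take any exponential outage.*

*(a) Under any pricing policy, every equilibrium serves only an $o(1)$ share of its trips at times when $\bar n\le\hat n$.*

*(b) Under a surge rule with target $\hat n$, every equilibrium has $L=\Omega(\lambda)$. Its average share of offline drivers satisfies*

$$\Big\langle1-\frac{\bar n}{N}\Big\rangle\ \ge\ \mu\Big(1-\frac1{\beta\bar F(p_f)}\Big)-o(1).$$

*Moreover, all but an $o(1)$ share of the waiting drivers are offline during a fraction of time at least $\mu\langle\mathbf 1\{p>p_f\}\rangle-o(1)$.*

Part (a) says that a platform which sees its target count is looking at an almost closed market. It covers the policy of YMW, whose price comes to rest only at the SOSS. Part (b) concerns fixed targets, whereas the switching count in their policy depends on the price.

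Under a surge rule, either the price stays at the floor nearly all the time, or market-wide log-offs occupy a positive fraction of time. In both cases, no choice of equilibrium keeps the drivers online.

**Example 3.3 (continued).** Let $\ell_+=\ell_-$. YMW show that, in a dense market, floors just above the price at which demand doubles exclude their threshold cycles. Here that price is $p_f=15$. At this floor, Theorem 5.1 gives an average offline share of at least $1/4-o(1)$, however rare the outages are.

*Proof of Theorem 5.1.* Choose $N_1\to\infty$ with $\hat n=o(N_1)$ and $N_1=o(\lambda/\ln\lambda)$. We first show that the queue is rarely below $N_1$.

Fix $\zeta>0$, and consider the set of $(p,N)$ with $q(p,N)\ge\zeta\lambda_r$. This set does not depend on $\lambda$. On it, prices are bounded, $\bar F(p)\ge\zeta$, and $N$ is bounded away from zero. By (5), (7) and compactness, there is $k_\zeta>0$ such that

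$$(\theta-\hat\eta)\ln(2+N)\ge k_\zeta$$

on this set.

When $Q>0$, Theorem 3.2(a) and Lemma 4.2 give $R\ge c_dQ(\theta-\hat\eta)/N$. Outside the set, $Q\le\zeta\lambda_r$. Hence

$$Q\,\mathbf 1\{N\le N_1\}\ \le\ \zeta\lambda_r+\frac{N_1\ln(2+N_1)}{c_dk_\zeta}\,R .$$

Since $\zeta$ is arbitrary, (2) gives $\langle Q\,\mathbf 1\{N\le N_1\}\rangle=o(\lambda)$.

The bounded function $\min(N,N_1)$ has derivative $(\lambda-Q)\mathbf 1\{N\le N_1\}$ almost everywhere. It follows that

$$\langle\mathbf 1\{N\le N_1\}\rangle=o(1). \tag{10}$$

(a) When $N>N_1$ and $\bar n\le\hat n$, the online share $\bar m=\bar n/N$ is at most $\hat n/N_1=o(1)$. Lemma 4.2 then gives $Q=o(\lambda)$. Together with the bound for $N\le N_1$, this proves (a).

(b) Partition time into

$$A=\{\bar n\le\hat n\},\qquad B=\{\bar n>\hat n,\ p>p_f\},\qquad C=\{\bar n>\hat n,\ p=p_f\},$$

and write $|A|,|B|,|C|$ for their fractions of $[0,T]$. The price is bounded, so $\ell_-|B|\le\ell_+|A|+O(1/T)$. Thus

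$$|A|\ge\mu(1-|C|)-o(1).$$

By (10), $\bar m=o(1)$ on $A$ outside an $o(1)$ fraction of time. Since $1-|C|\ge\langle\mathbf 1\{p>p_f\}\rangle$, the last claim follows.

On $C$, when $N>N_1$, we have

$$Q\ \ge\ q\big(p_f,\sqrt{N_1}\big)\Pr\big[m\ge N_1^{-1/2}\big]\ \ge\ \lambda_r\bar F(p_f)\,(\bar m-o(1)).$$

So (2) and (10) give $\langle\bar m\mathbf 1_C\rangle\le1/(\beta\bar F(p_f))+o(1)$. The bound on the offline share now follows from

$$\langle1-\bar m\rangle\ \ge\ |A|+\big(|C|-\langle\bar m\mathbf 1_C\rangle\big)-o(1)\ \ge\ \mu\big(1-\langle\bar m\mathbf 1_C\rangle\big)-o(1).$$

Finally, (8) shows that $\mathcal L/\lambda$ is bounded away from zero whenever $Q\le\lambda/2$ or $p=p_f$. One of these holds on $A\cup C$, outside an $o(1)$ fraction of time. Since $|A|+|C|\ge\mu-o(1)$, we get $L=\Omega(\lambda)$. ∎

Price cycles do survive the perturbation. The next result, proved in Appendix C, also shows that Theorem 5.1(b) is not vacuous.

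**Proposition 5.2.** *Consider the surge rule that raises the price at rate $\ell_+$ when $\bar n\le\hat n$, and otherwise lowers it to the floor and holds it there. For any exponential outage and any $\bar p\in(p_f,p_0)$, it has a periodic equilibrium in which all drivers are offline while the price climbs from $p_f$ to $\bar p$.*

## 6 Finite Markets

The fluid model uses the formula for $\eta(n)$ at fractional $n$. It also averages out the shocks, so that play in one zone cannot be rewarded or punished later. We now consider whole drivers and region-wide shocks, and we allow $c_r=0$.

Time runs in slots of length $\Delta=1/(4\lambda_r)$, and at most $M=\lceil\lambda\rceil$ drivers can wait. In each slot, one fresh state is drawn for the region. The waiting drivers receive conditionally independent signals, and some number $k$ of them go online. Let $d_k=\bar F(p+c_r\eta(k))$, with $d_0=0$. Exactly one of the following then occurs:

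- With probability $\lambda\Delta$, a driver arrives. She is turned away if the queue is full.
- With probability $\lambda_r\Delta d_k$, a uniformly chosen online driver is dispatched, with pick-up time $\eta(k)$.
- With probability $\nu\Delta$, the platform reads and publishes $k$. The rate $\nu$ is fixed.
- Otherwise, nothing happens.

The *public history* records which event occurred in each slot, together with the readings. A policy maps this history to a price in $[0,\bar p]$ that changes by at most $\ell\Delta$ per slot. Here $\bar p$ and $\ell$ are fixed, and $\bar F(\bar p+c_r\tau)>0$.

In a *symmetric public equilibrium*, all drivers use the same function of the public history and their current signal, and no driver gains by deviating after any public history. Drivers account for their own effect on future prices and play.

**Theorem 6.1.** *There is $k_0>0$ such that the following holds for all large $\lambda$. Under any outage perturbation of size at most $1/2$, any such policy and any symmetric public equilibrium, the long-run expected number of drivers waiting or en route is at least $k_0\lambda/\ln\lambda$.*

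The proof is in Appendix D. It relies on the fact that Lemma 3.1 holds for arbitrary payoffs, and hence for arbitrary continuation values.

## 7 Discussion & Concluding Remarks

In a dense market, the efficient steady state gives a driver little reason to accept any particular trip. A small amount of private information can outweigh that reason. The platform can restore it with a long queue, but the cost per trip then falls only logarithmically with market size. In this model, widespread log-offs are not by themselves evidence of an agreement among drivers.

Our results have several limits. Outage perturbations are a test of robustness and are not calibrated to data. The lower bounds concern one price for the region. They do not cover dispatch limits or pay that depends on pick-up time, both of which change $\theta$. Theorem 4.1(b) provides one good equilibrium and does not exclude bad ones.

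For general outages with $c_r<c_d$, we only place the leading constant between $3/4$ and $1$. In finite markets, we have not proved a matching upper bound or treated asymmetric and private strategies. Persistent shocks, about which drivers learn over time, also remain open.

## Appendix A: Proof of Sufficiency in Theorem 3.2(b)

Let $(p_1,N)$ be a steady state with $p_1>0$ that satisfies (6). Put $g_1=c_d(N/\lambda+\eta(N))$. Choose a compact interval $J$ centered at $g_1$, and then an arbitrarily short compact interval $I\subset(0,\infty)$ centered at $p_1$, so that on $I\times J$,

$$q(p,N)>0,\qquad g>c_d\theta(p,N),\qquad c_d\big(N/q(p,N)+\eta(N)\big)\in\operatorname{int}J .$$

On this box, $f$ is first nonpositive and then positive, and $\Psi(1)>0$ by (4). So $m=1$ is the unique maximizer of $\Psi$.

**Potential maximizers.** Stage strategies form a convex, weak-$*$ compact, metrizable subset of $L^\infty(\mathbb R)$. For each $\omega$, the map $a\mapsto m_a(\omega)$ is continuous. By dominated convergence, $\mathbb E[\Psi(m_a)]$, $Q$ and $Y$ are jointly continuous in $(a,p,g)$.

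The maximizers of $\mathbb E[\Psi(m_a)]$ therefore exist and have a closed graph over $I\times J$. Differentiating along the segment from a maximizer $a$ to any $b$ gives (3), so each maximizer is a stage equilibrium.

Comparison with the strategy $\mathbf 1\{x\ge0\}$ shows that a maximizer satisfies

$$\mathbb E[\Psi(m_a)]\ge\Psi(1)-\varepsilon\max|f| .$$

By compactness, $\mathbb E[1-m_a]\to0$ as $\varepsilon\to0$, uniformly over perturbations, maximizers and $I\times J$.

**A fixed point.** Let $\Gamma(p,g)$ be the convex hull of the pairs $(Q,Y)$ produced by maximizers. As $\varepsilon\to0$, its elements converge uniformly to $(q(p,N),\,q(p,N)\eta(N))$. For small $\varepsilon$, they therefore satisfy $Q>0$ and $c_d(N+Y)/Q\in J$. They also satisfy $Q>\lambda$ at the left end of $I$ and $Q<\lambda$ at the right end.

Take a compact rectangle $K\subset\{Q>0\}$ that contains all values of $\Gamma$. Let $\Pi$ denote projection onto an interval. By Kakutani's theorem, the correspondence

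$$(p,g,Q,Y)\ \mapsto\ \{\Pi_I(p+Q-\lambda)\}\times\{\Pi_J(c_d(N+Y)/Q)\}\times\Gamma(p,g)$$

has a fixed point in $I\times J\times K$. The properties above force $Q=\lambda$ and $g=c_d(N+Y)/Q$ at that point.

Use $z$ to mix finitely many maximizers that realize $(Q,Y)$. Then $\dot N=0$ and $R=c_d$, so the constant $u=p-g$ solves (1). This is a stationary equilibrium. Shrinking $I$ as $\varepsilon\to0$ proves robustness. ∎

## Appendix B: Proof of Lemma 4.2

Both inequalities are preserved by averaging over $z$. So fix a stage equilibrium $a$ with a positive trip rate, and write $m=m_a$. Then

$$m(\omega)=\int_0^\omega a(x)e^{-(\omega-x)}\,dx,\qquad m'=a-m .$$

The gain from being online at a signal $x\ge0$ is a positive multiple of

$$U(x)=\int_x^\infty e^{-(1+\delta)(\omega-x)}f(m(\omega))\,d\omega .$$

The function $U$ is bounded and $C^1$, with $U'=(1+\delta)U-f(m)$. By (3), almost everywhere, $a=1$ where $U>0$ and $a=0$ where $U<0$.

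Set $H=\Psi(m)+U^+-mU$. Since $(U^+)'=aU'$ almost everywhere,

$$H'=(a-m)\big(f(m)+U'-U\big)=\delta\,(U^+-mU)\ge0 .$$

Also $H(0)=U(0)^+\ge0$. Thus $H$ is nonnegative and nondecreasing.

By (4) and $\theta(p,n)>\eta(n)$, we have $f(m)>0$ whenever $\Psi(m)>0$. The same holds whenever $\Psi(m)=0$ and $q(p,Nm)>0$.

We claim that $U(x)>0$ whenever $q(p,Nm(x))>0$. Suppose instead that $U(x)\le0$ at such a point. If $U(x)=0$, then $\Psi(m(x))=H(x)\ge0$, so $U'(x)=-f(m(x))<0$. In either case $U<0$ just to the right of $x$. There $m>0$, so $H'>0$, and hence $H>0$ on $(x,\infty)$.

At a first later zero of $U$, we would have $\Psi(m)=H>0$ and so $U'<0$. This is impossible at a zero approached from below. Thus $U<0$ on $(x,\infty)$, which gives $m\to0$ and $H\to0$. But $H$ is positive and nondecreasing there. This contradiction proves the claim.

Let $m_1=\max\{m\in[0,1]:q(p,Nm)=0\}$, which is less than $1$. By the claim, $m'=1-m$ whenever $m>m_1$. So trips occur exactly on a half-line $\omega>\omega_1$, where

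$$1-m=(1-m_1)e^{-(\omega-\omega_1)} .$$

Conditional on $\omega>\omega_1$, the density of $m$ is proportional to $(1-m)^{\delta-1}\mathbf 1\{m>m_1\}$. This is nondecreasing on $(0,1)$.

It follows that $Y/Q\le\hat\eta(p,N)$ and $\mathbb E[m\mid\omega>\omega_1]\ge1/2$. The latter gives $Q\le\lambda_r\Pr[\omega>\omega_1]\le2\lambda_r\mathbb E[m]$. ∎

## Appendix C: Proof of Proposition 5.2

The strategy $a=0$ is always a stage equilibrium, because $f(0)=0$.

For $a=\mathbf 1\{x\ge0\}$, we have $m(\omega)=1-e^{-\omega}$. The function $U(x)$ of Appendix B is then a positive multiple of $\int_{m(x)}^1(1-m)^\delta f(m)\,dm$. Since $f$ can change sign only from negative to positive, this strategy is a stage equilibrium if the integral from $0$ is nonnegative. For $g\ge1$, that integral is at least

$$\frac1N\Big(\frac12\int_0^{N/2}\rho\,dn-c_d\int_0^\infty\rho\eta\,dn\Big).$$

As $N\to\infty$, the first integral diverges uniformly in $p\le\bar p$, while the second is bounded. So $\mathbf 1\{x\ge0\}$ is a stage equilibrium whenever $g\ge1$, $p\le\bar p$ and $N$ is large.

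Now let the price climb from $p_f$ to $\bar p$ in time $T_1=(\bar p-p_f)/\ell_+$, fall back, and rest at the floor. Choose the period $T_2$ long enough that

$$Q_1:=\frac{\lambda T_2}{T_2-T_1}<\lambda_r\bar F(\bar p).$$

This is possible because $\bar p<p_0$. Set $Q=0$ during the climb and $Q=Q_1$ otherwise. Then $N$ is periodic, and we may take its minimum $N_0$ as large as we like.

During the climb, all drivers are offline. At other times, use $z$ to play $\mathbf 1\{x\ge0\}$ in a share

$$\frac{Q_1}{\mathbb E[q(p,N(1-e^{-\omega}))]}$$

of the zones, and $a=0$ in the rest. For large $N_0$ this share is at most $1$, and $\bar n\ge N_0Q_1/(2\lambda_r)>\hat n$. The rule therefore generates the intended price path.

The payoff $u$ from this strategy is periodic. A driver's expected wait is at least $N_0/Q_1$, so $g\ge c_dN_0/Q_1-\bar p\ge1$ for large $N_0$. Both stage strategies are thus stage equilibria at all times, and $u$ solves (1). ∎

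## Appendix D: Proof of Theorem 6.1

Constants in this proof do not depend on $\lambda$, the perturbation, the policy or the equilibrium.

At a public history $h$, let $u(h)$ be a waiting driver's continuation payoff, and let $W(h)$ be her expected time until pick-up. Set $W(h)=0$ if nobody is waiting. Let $\underline d=\bar F(\bar p+c_r\tau)$.

A driver who is online whenever she can be is dispatched in each slot with probability at least $\lambda_r\Delta\underline d/(2M)$. Her expected wait is then bounded, so $u$ is bounded below. Since $u\le\bar p-c_dW$, there is a constant $B$ with $|u|\le B$ and $W\le B$. The limit on price changes gives

$$|p(h)-u(h)|\le(c_d+\ell)\,W(h). \tag{11}$$

**One slot.** Fix $h$ with $N\ge1$ waiting drivers. Let $u^0$, $u^-$ and $v_k$ be a driver's continuation payoffs after no event, after another driver's dispatch, and after a reading of $k$. Define $W^0$ and $W^-$ in the same way.

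If $j-1$ others are online, her gain from going online is $\Delta f_j$, where

$$f_j=\lambda_r\frac{d_j}{j}\big(p-c_d\eta(j)-u^-\big)+\lambda_r(d_j-d_{j-1})(u^--u^0)+\nu(v_j-v_{j-1}).$$

The term $u^-$ cancels for $j=1$, so it is not needed when $N=1$. The partial sums $\Phi(k)=\sum_{j\le k}f_j$ satisfy

$$\frac{\Phi(k)}{\lambda_r}=\Big(\sum_{j\le k}\frac{d_j}j-d_k\Big)(p-u^-)+d_k(p-u^0)-c_d\sum_{j\le k}\frac{d_j\eta(j)}j+\frac{\nu(v_k-v_0)}{\lambda_r}.$$

The equilibrium strategy satisfies (3) with $f(m)=\mathbb E[f_{1+\mathrm{Bin}(N-1,m)}]$. The corresponding potential is $\Psi(m)=\mathbb E[\Phi(\mathrm{Bin}(N,m))]/N$. If $\Phi(k)<0$ for all $1\le k\le N$, then $\Psi<0$ on $(0,1]$, and Lemma 3.1 implies that nobody goes online.

Let $\pi(h)\le1/4$ be the probability of a dispatch. If $\pi(h)>0$, then $\Phi(k)\ge0$ for some $k\ge1$. Applying (11) at the successor histories gives

$$(1+\ln M)(c_d+\ell)(W^-+W^0+2\Delta)\ \ge\ c_d\,\underline d\,\tau-2\nu B/\lambda_r .$$

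For large $\lambda$, nothing happens in the slot with probability at least $1/3$. If $N\ge2$, another driver is dispatched with probability at least $\pi(h)/2$. If $N=1$, then $W^-=0$. Thus $W(h)\ge\pi(h)(W^0+W^-)/2$. For some constant $k_1>0$ and every $h$, we conclude that

$$W(h)\ \ge\ k_1\,\pi(h)/\ln\lambda . \tag{12}$$

**Averaging over slots.** Suppose that slot $t$ has no arrival and somebody is still waiting after it. By symmetry, each driver present before the slot remains with conditional probability at least $1/2$. Hence

$$W(h_t)\ge\tfrac12\,\mathbb E\big[W(h_{t+1})\mathbf 1\{\text{no arrival in slot }t\}\mid h_t\big]. \tag{13}$$

Let $\pi_0=1/(4\beta)$ be the arrival probability, and fix $r$ with $(1-\pi_0)^r\le\pi_0/4$. Call a slot *fresh* if an arrival occurred in one of the preceding $r$ slots.

Consider the first $S$ slots, and omit terms that vanish as $S\to\infty$. Let $P$ be the expected fraction of slots with a full queue. If $P>1/2$, the average queue is at least $M/2$, and we are done.

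Otherwise there are at least $\pi_0/2$ expected dispatches per slot, and at least $\pi_0/4$ of them occur in fresh slots. Assign each fresh slot to the most recent arrival, and iterate (13). Together with (12), this gives

$$\frac1S\,\mathbb E\sum_{t\text{ directly after an arrival}}W(h_t)\ \ge\ \frac{2^{-r}}S\,\mathbb E\sum_{t\text{ fresh}}W(h_t)\ \ge\ \frac{k_2}{\ln\lambda}$$

for a constant $k_2>0$.

Arrivals that are turned away contribute at most $BP$ to the left side. If $BP\ge k_2/(2\ln\lambda)$, the average queue is at least $MP=\Omega(\lambda/\ln\lambda)$.

Otherwise, the admitted drivers account for at least $k_2/(2\ln\lambda)$ units of waiting and pick-up time per slot. The expected part of this time that falls after slot $S$ is bounded independently of $S$. Dividing by the slot length $\Delta=1/(4\beta\lambda)$ shows that the average number of drivers waiting or en route is again $\Omega(\lambda/\ln\lambda)$. ∎
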